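\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{On bin packing with clustering: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that the items of a bin packing input are split into
clusters, each of which needs at least three bins. The price of
clustering is the worst-case factor by which the optimal number of
bins grows when different clusters may not share bins. Epstein
proved that it lies between $1.93558$ and
$\frac{581}{300}\approx 1.93667$.

We give a short, self-contained proof of both bounds. The upper
bound rests on one inequality, about a single bin and a single item
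that does not fit into it, and it comes out slightly stronger:
$\frac{213}{110}\approx 1.93636$. The lower bound is obtained by
repeating one pattern of thirty bins.
\end{abstract}

\section{Introduction}

A bin packing input is a finite set of items with rational sizes in
$[0,1]$. It has to be partitioned into as few bins as possible,
where the total size of the items in a bin, called its load, is at
most $1$. In {\it bin packing with clustering}, the input $I$ comes
with a partition into clusters $I_1,\ldots,I_\ell$, and each cluster
is packed separately. Write $OPT(J)$ for the minimum number of bins
for a set of items $J$. The {\it price of clustering} is the
supremum of
$$\frac{\sum_{i=1}^{\ell} OPT(I_i)}{OPT(I)}$$
over all inputs in which $OPT(I_i)\geq 3$ for every $i$.

This quantity was defined by Azar, Emek, van Stee, and Vainstein
\cite{AESV}. They showed that it would equal $2$ if clusters were
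only required to need two bins, and that with three bins it lies
between $1.93344$ and $1.951$. Their upper bound is computer
assisted. Epstein \cite{E} narrowed the range to
$[1.93558,\frac{581}{300}]$, and these are the best earlier bounds
that we know of. The same measure was later studied for open-end bin
packing and for bin packing with cardinality constraints
\cite{Eopen,Ecard}. The papers \cite{AESV,E} also treat online bin
packing with delays, a separate problem that is not considered here.

Epstein's upper bound is proved with weights. Each cluster is packed
by First-Fit Decreasing (FFD), and each item receives a multiple of
its size plus a bonus. The bonus is a step function with four
nonzero values. Most of the work is in showing that every cluster is
heavy enough \cite[Lemma 2.10]{E}. That argument distinguishes six
ranges for the size $\theta$ of the item that opens the last bin,
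and several ranges are split further according to the contents of
the other bins.

In this work we prove both of Epstein's bounds in a simpler way. For
the upper bound we keep her framework of FFD, weights, and the item
$\theta$, but we let the bonus grow {\it linearly} between
$\frac16$ and $\frac13$. The slope is chosen so that, as $\theta$
grows, the bonuses make up exactly for the loss in guaranteed load.
Thus $\theta$ cancels, and all values $\theta\leq\frac13$ are
settled by one line. Moreover, only one bin of each cluster has to
be examined. The resulting bound is
$\frac{213}{110}<\frac{581}{300}$. Weight functions of this shape
are classical. They come from the analysis of First-Fit
\cite{JDUGG,GGJY}, and we write ours as a size plus a bonus, as
D\'osa and Sgall do \cite{DS}. What is new here is the choice of
constants and the reduction to the one-bin inequality of
Claim~\ref{one}.

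For the lower bound we use the kinds of items and clusters found by
Epstein \cite{E}, who built on \cite{AESV}. Our contribution there
is only a simpler arrangement, in which every level of the
construction has the same numbers of items and no geometric series
has to be summed.

\section{Price of clustering}

Let $k$ denote the number of bins that every cluster is assumed to
need at least. Unless stated otherwise, $k=3$. We use the same
symbol for an item and its size, and we call an item {\it large} if
its size exceeds $\frac12$. No earlier result is used in the proofs.

\subsection{A lower bound}\label{low}

Let $N$ be a positive multiple of $13\cdot 85\cdot 3613$. The input
has $N$ levels. For level $j$, where $1\leq j\leq N$, put
$\varepsilon_j=100^{-j-3}$. In this level, a {\it positive} item
$t^+$ has size $\frac1t+\varepsilon_j$, and a {\it negative} item
$t^-$ has size $\frac1t-2\varepsilon_j$. The level consists of the
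contents of the following $30$ bins.

\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c|l|l}
number of bins & items in each bin & load\\ \hline
$15$ & $2^+,\ 2^-$ & $1-\varepsilon_j$\\
$6$ & $2^+,\ 3^-,\ 6^+$ & $1$\\
$5$ & $2^+,\ 3^+,\ 6^-$ & $1$\\
$4$ & $2^+,\ 3^+,\ 7^+,\ 43^+,\ 1807^+$ &
$1-\frac{1}{3263442}+5\varepsilon_j$
\end{tabular}
\end{center}
Since $\varepsilon_j\leq 10^{-8}$, no load exceeds $1$, and so
$OPT(I)\leq 30N$.

A set of $2t-1$ items needs at least three bins if no $t$ of them
fit together. We form two kinds of clusters with this property.

\medskip

\noindent{\bf 1.} For $t\in\{2,3,6\}$ and $j<N$, take $t$ items
$t^+$ of level $j$ and $t-1$ items $t^-$ of level $j+1$. Any $t$ of
these include a positive item, so their total size is at least
$1+\varepsilon_j-2(t-1)\varepsilon_{j+1}>1$. For $t=2,3,6$, a level
has respectively $30,9,6$ positive items and $15,6,5$ negative
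items. Hence we get $15+3+1=19$ disjoint clusters for each $j<N$.

\smallskip

\noindent{\bf 2.} For $t\in\{7,43,1807\}$, the input has $4N$ items
$t^+$, each larger than $\frac1t$. Split them into
$\frac{4N}{2t-1}$ clusters of $2t-1$ items.

\medskip

Add all remaining items to one of these clusters, which still needs
at least three bins. Then
$$\frac{\sum_i OPT(I_i)}{OPT(I)}\geq \frac{3}{30N}
\left(19(N-1)+\frac{4N}{13}+\frac{4N}{85}+\frac{4N}{3613}\right).$$
As $N$ grows, the right-hand side tends to
$\frac{19}{10}+\frac2{65}+\frac2{425}+\frac2{18065}=1.9355858\ldots$,
which proves the following.

\begin{theorem}
For clusters that need at least three bins each, the price of
clustering exceeds $1.93558$.
\end{theorem}

\subsection{An upper bound for $\boldsymbol{k=3}$}\label{up}

The weight of an item $x$ is $w(x)=x+b(x)$, where the bonus is
\begin{equation*}
b(x)=\begin{cases}
0 & \text{for } 0\leq x\leq \frac16,\\[3pt]
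\frac15\left(x-\frac16\right) & \text{for } \frac16<x\leq\frac13,\\[3pt]
\frac1{30} & \text{for } \frac13<x\leq\frac12,\\[3pt]
\frac3{20} & \text{for } \frac12<x\leq 1.
\end{cases}
\end{equation*}
Both $b$ and $w$ are non-decreasing. For a set of items $B$, let
$s(B)$, $b(B)$, and $w(B)$ be its total size, bonus, and weight. The
constants are chosen so that the clusters with $t=2,3,6$ in
Section~\ref{low} all have weight $\frac{11}6$, up to the small
perturbations.

We first bound the weight of a bin from above, in the way that is
standard for First-Fit (see \cite{DS}).

\begin{claim}\label{opt}
If $s(B)\leq 1$, then $w(B)\leq\frac{71}{60}$.
\end{claim}
\begin{proof}
It suffices to show that
$b(B)\leq\frac3{20}+\frac1{30}=\frac{11}{60}$. Only items larger
than $\frac16$ have a bonus, and $B$ has at most five of them. If
none is large, then $b(B)\leq\frac5{30}<\frac{11}{60}$.

If $B$ has a large item, the other items have total size below
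$\frac12$, so at most two of them have a bonus. A single such item
contributes at most $\frac1{30}$. Two such items $x,y$ are both
smaller than $\frac13$, and they contribute
$\frac15(x+y-\frac13)<\frac1{30}$.
\end{proof}

The main step is a lower bound for a bin that has no room for the
next item.

\begin{claim}\label{one}
Let $0<\theta\leq1$, and let $B$ be a set of items, each of size at
least $\theta$, with $s(B)+\theta>1$. Then
$2w(B)+w(\theta)\geq\frac{11}6$.
\end{claim}
\begin{proof}
The set $B$ is not empty. If it consists of one item $x$, then $x$
is large, as $2x\geq x+\theta>1$.

Suppose that $\theta\leq\frac13$. Since $B$ has at least two items
or a large item, $b(B)\geq 2b(\theta)$. Also
$5b(\theta)\geq\theta-\frac16$ by the definition of $b$. Therefore
$$2w(B)+w(\theta)\geq 2(1-\theta)+\theta+5b(\theta)
\geq 2-\frac16=\frac{11}6\ .$$

Suppose that $\theta>\frac13$. If $B$ has at least two items, then
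$2w(B)+w(\theta)\geq 5w(\frac13)=\frac{11}6$. If $B=\{x\}$, then
$2x+\theta\geq\frac32(x+\theta)>\frac32$, and so
$2w(B)+w(\theta)\geq\frac32+2\cdot\frac3{20}+\frac1{30}=\frac{11}6$.
\end{proof}

Recall that FFD takes the items in order of non-increasing size. It
puts each item into the first bin that has room for it, and it opens
a new bin only when there is no such bin.

\begin{lemma}\label{ffd}
If FFD uses $A\geq3$ bins for a set of items $J$, then
$w(J)\geq\frac{11}{18}A$.
\end{lemma}
\begin{proof}
Stop FFD when it opens its last bin, and let $\theta$ be the item
that opens it. Among the other $A-1$ bins, let $B$ be one of minimum
weight at this moment. All items of $B$ have size at least $\theta$,
and $\theta$ does not fit into $B$. Thus Claim~\ref{one} applies,
and $w(B)\geq w(\theta)$. Since $A\geq3$,
$$w(J)\geq (A-1)w(B)+w(\theta)
=\frac A3\bigl(2w(B)+w(\theta)\bigr)
+\Bigl(\frac A3-1\Bigr)\bigl(w(B)-w(\theta)\bigr)
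\geq\frac A3\cdot\frac{11}6\ ,$$
as required.
\end{proof}

\begin{theorem}\label{main}
For clusters that need at least three bins each, the price of
clustering is at most $\frac{213}{110}<\frac{581}{300}$. The bound
remains valid if each cluster is packed by FFD rather than
optimally.
\end{theorem}
\begin{proof}
Let $A_i\geq OPT(I_i)\geq3$ be the number of bins that FFD uses for
$I_i$. Apply Lemma~\ref{ffd} to each cluster, and Claim~\ref{opt} to
each bin of an optimal packing of $I$. This gives
$$\sum_{i=1}^\ell OPT(I_i)\leq\sum_{i=1}^\ell A_i
\leq\frac{18}{11}\,w(I)
\leq\frac{18}{11}\cdot\frac{71}{60}\,OPT(I)
=\frac{213}{110}\,OPT(I)\ ,$$
which proves both statements.
\end{proof}

\subsection{An upper bound for larger parameters $\boldsymbol{k\geq4}$}

The proof for $k=3$ is now complete. As a by-product, the same
argument gives a bound for every larger $k$, with only the constants
changed.

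\begin{proposition}
Let $k\geq3$. For clusters that need at least $k$ bins each, the
price of clustering is at most
$$\frac{6k}{5k-4}+\frac{k(k-2)}{(k-1)(2k-1)}\ .$$
\end{proposition}
\begin{proof}
Put $\beta=\frac{k-2}{6(2k-1)}$, $\alpha=\frac{4k-3}{k-1}\,\beta$,
and $C=\frac{5k-4}6$. Replace the four expressions that define $b$
by $0$, $6\beta(x-\frac16)$, $\beta$, and $\alpha$. Since
$\alpha>4\beta$, the proof of Claim~\ref{opt} shows that a bin has
weight at most $1+\max\{5\beta,\alpha+\beta\}=1+\alpha+\beta$.

For $B$ and $\theta$ as in Claim~\ref{one}, we have
$(k-1)w(B)+w(\theta)\geq C$. Indeed, the three cases in the proof of
that claim now give the lower bounds
\begin{align*}
(k-1)(1-\theta)+\theta+(2k-1)b(\theta)&\geq k-1-\tfrac{k-2}6=C,\\
(2k-1)\left(\tfrac13+\beta\right)&=C,\\
\tfrac k2+(k-1)\alpha+\beta&=C,
\end{align*}
where the last case uses
$(k-1)x+\theta\geq\frac k2(x+\theta)>\frac k2$. As in
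Lemma~\ref{ffd}, a cluster for which FFD uses $A\geq k$ bins has
weight at least
$$(A-1)w(B)+w(\theta)\geq\frac Ak\bigl((k-1)w(B)+w(\theta)\bigr)
\geq\frac{AC}k\ .$$
So the price of clustering is at most $\frac kC(1+\alpha+\beta)$.
This is the stated value, because
$\alpha+\beta=\frac{5k-4}{k-1}\,\beta$.
\end{proof}

For $k=4,5,10$, the proposition gives approximately $1.8810$,
$1.8452$, and $1.7722$, while the lower bounds of \cite{E} are
approximately $1.8781$, $1.8411$, and $1.7655$. For $k=4$, Epstein
\cite{E} obtains the slightly better upper bound $1.8805$ by a
separate case analysis, and the proposition does not recover that
value. As $k$ grows, $\frac kC\,w$ tends to the First-Fit weight
function of \cite{GGJY,DS}, and our bound tends to the First-Fit
ratio $1.7$.

\end{document}
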